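\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Arbitrary Weighting Schemes for VIs]{The Worst-Case Gap of Mirror Descent with an Arbitrary Weighting Scheme for Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper concerns the weighted averages that serve as outputs of mirror descent for variational inequalities with bounded monotone operators. For every sequence of step sizes and every choice of weights, we determine the worst-case gap up to absolute constants. It is the total variation of the weights after they are placed on the time axis of the method and smoothed with an exponential kernel. It follows that, with the best step sizes, the worst-case gap has the order of the Euclidean norm of the weight vector. The resulting convergence criterion is already necessary for the entropy, and for every other smooth non-quadratic separable prox-function. The Euclidean prox-function is an exception: for the standard constant step size and bounded weights, we prove that a strictly weaker Fourier condition is necessary and sufficient. An explicit weighting scheme converges for the projection method and fails for multiplicative weights.
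\end{abstract}

\maketitle

\section{Introduction}

Variational inequalities (VIs) with monotone operators give a common form to convex minimization, convex-concave saddle point problems and many equilibrium problems \cite{FP}. The iterates of mirror descent \cite{BT,NY} may circle around the solution of a VI without approaching it, so the method returns a weighted average of them. The choice of weights therefore decides whether it converges at all.

The classical weights are proportional to the step sizes \cite{Bruck,NY}. Averages over a final window were analyzed in \cite{NJLS}, and weights given by other powers of the step sizes in \cite{CN,NL,YNS}. Increasing weights for saddle point methods were studied in \cite{GKG}, and exponential moving averages in \cite{Yaz}. In nonlinear ergodic theory, Br\'ezis and Browder \cite{BB} extended Baillon's theorem on nonexpansive maps to weights whose total variation tends to zero, a condition that goes back to Lorentz \cite{Lor}. The convergence theorems in these works give sufficient conditions on the weights. On the negative side, there are lower bounds for the last iterate, see for example \cite{GPDO}, and there is the bound of order $1/\sqrt N$ for all methods with $N$ oracle calls \cite{NY}. Neither distinguishes one average from another.

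Recently, Alkousa, Alashqar, Stonyakin, Nabhani and Ablaev \cite{A} considered bounded $\delta$-monotone operators, non-increasing step sizes $\gamma_k$, and weights proportional to $\gamma_k^{-m}$ with $m\ge-1$. Their experiments improve as $m$ grows, whereas their estimate for $\gamma_k\sim1/\sqrt k$ deteriorates linearly in $m$. This raises a question that, to our knowledge, has not been studied: what is the actual worst-case gap of a given weighting scheme?

In this paper, we answer it for all positive step sizes and all weights $w_k\ge0$ with $\sum_kw_k=1$. In the units of Sect.~\ref{s:fund}, put
\begin{equation}\label{Phi}
t_k=\sum_{i<k}\min\{\gamma_i,1\},\qquad
f(t)=\frac12\sum_{k=1}^Nw_ke^{-|t-t_k|},\qquad
\Phi=\int_\R|f'(t)|\,dt .
\end{equation}
We prove that the worst-case gap lies between $\Phi/100$ and $14\Phi$. We then show that $\Phi\to0$ is necessary for convergence with each fixed smooth non-quadratic separable prox-function. In the Euclidean case, for the standard constant step size and weights of size $O(1/N)$, the $L^1$ norm of $f'$ has to be replaced by the supremum of its Fourier transform. For the scheme of \cite{A}, the linear loss in $m$ does occur, even in the Euclidean case.

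One of our lower bounds builds the prox-function by interpolation, an idea used for relatively smooth minimization in \cite{DTAB}. A different separation between quadratic and non-quadratic prox-functions, concerning sensitivity to the initial point, was found in \cite{VSSK}. That construction, like ours, has auxiliary coordinates that keep track of time.

Sect.~\ref{s:fund} fixes the notation and collects the tools. In Sect.~\ref{s:general} we prove the two-sided estimate and derive its consequences. Sect.~\ref{s:sep} treats separable prox-functions, and Sect.~\ref{s:euc} the Euclidean one. Sect.~\ref{s:concl} summarizes the results and their limits.

\section{Fundamentals}\label{s:fund}

Let $Q$ be a compact convex subset of a finite-dimensional normed space $(\mathbf E,\|\cdot\|)$, with dual norm $\|\cdot\|_*$. Let $\psi$ be differentiable and $\sigma$-strongly convex on $Q$, and suppose that
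\[
V_\psi(x,y)=\psi(x)-\psi(y)-\ip{\nabla\psi(y)}{x-y}\le R\qquad\forall x,y\in Q.
\]
The operator $F:Q\to\mathbf E^*$ is continuous and satisfies $\|F(x)\|_*\le L_F$. It is \emph{$\delta$-monotone} if $\ip{F(x)-F(y)}{x-y}\ge-\delta$ on $Q$, and \emph{monotone} if this holds with $\delta=0$. The accuracy of a point $x\in Q$ is measured by
\[
\Gap(x)=\max_{u\in Q}\ip{F(u)}{x-u}.
\]

Put $D=\sqrt{2R/\sigma}$, and divide the norm by $D$, $\psi$ by $2R$, and $F$ by $L_FD$. The iterates of mirror descent do not change if the step sizes are multiplied by $L_F/\sqrt{2\sigma R}$, and the gap is divided by $L_FD$. Thus we assume throughout that
\begin{equation}\label{norm}
\sigma=1,\qquad R=\tfrac12,\qquad L_F=1 .
\end{equation}
Then $Q$ has diameter at most $1$, and $\Gap$ is $1$-Lipschitz and at most $1$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants only, and $\widehat v$ is the Fourier transform of a function $v$.

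We need two extension results. The first is a standard consequence of the theory of maximal monotone operators, for which we refer to \cite{BC}.

\begin{lemma}\label{l:ext}
Let finitely many pairs $(y_i,v_i)\in\mathbf E\times\mathbf E^*$ satisfy $\|v_i\|_*<1$ and $\ip{v_i-v_j}{y_i-y_j}>0$ for $i\ne j$. Then there is a continuous monotone $F:\mathbf E\to\mathbf E^*$ with $\|F\|_*\le1$ and $F(y_i)=v_i$.
\end{lemma}

\begin{proof}
Identify $\mathbf E$ and $\mathbf E^*$ by an inner product. For small $\lambda>0$ the pairs $(v_i,y_i-\lambda v_i)$ form a monotone set. Let $A$ be a maximal monotone extension, and let $\mathcal N$ be the normal cone operator of the dual unit ball. The sum $A+\mathcal N$ is maximal monotone, because $v_1$ is interior to that ball. By Minty's theorem, $F=(\lambda I+A+\mathcal N)^{-1}$ is everywhere defined, single-valued, Lipschitz and monotone. Its values lie in the ball, and $F(y_i)=v_i$.
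\end{proof}

\begin{lemma}[Wells \cite{Wells}, Le Gruyer \cite{LG}]\label{l:wells}
Let $z_i,G_i$ be finitely many vectors in a Euclidean space, let $\varphi_i\in\R$, and let $M>0$. Suppose that for all $i,j$,
\[
\varphi_i-\varphi_j\le\tfrac12\ip{G_i+G_j}{z_i-z_j}+\tfrac M4\|z_i-z_j\|^2-\tfrac1{4M}\|G_i-G_j\|^2 .
\]
Then some function $\varphi$ on the whole space, with $M$-Lipschitz gradient, satisfies $\varphi(z_i)=\varphi_i$ and $\nabla\varphi(z_i)=G_i$.
\end{lemma}

Our examples are built from the tent function $\Lambda(s)=\max\{\frac12-|s|,0\}$ and its shifts $\Lambda_t=\Lambda(\cdot-t)$. In $L^2(\R)$ we have
\[
\|\Lambda\|^2=\tfrac1{12},\quad\|\Lambda'\|=1,\quad\|\Lambda_t-\Lambda_s\|\le|t-s|,\quad\ip{\Lambda_t}{\Lambda_s}=(\Lambda*\Lambda)(t-s).
\]

\begin{definition}
A \emph{kernel} is a function $r=\Lambda*\chi$, where $\chi$ is even, continuous, strictly decreasing on $[0,\frac12]$ and zero on $[\frac12,\infty)$. A function $b\in C^1(\R)$ is \emph{admissible} if $|b|\le1$, $|b'|\le1$, and $b'$ is $2$-Lipschitz.
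\end{definition}

For admissible $b$ and $h>0$,
\begin{equation}\label{taylor}
\Big|\frac{b(t+h)-b(t)}h-b'(t)\Big|\le h .
\end{equation}

\begin{lemma}\label{l:ker}
A kernel $r$ is even, vanishes outside $(-1,1)$, and satisfies $0\le r\le r(0)$. With $d=-r'$,
\begin{align}
d(s+s')&<d(s)+d(s')&&(0<s<1,\ s'>0),\label{subadd}\\
r(0)-r(s)&\ge r(0)\min\{|s|,1\}^2&&(s\in\R).\label{growth}
\end{align}
\end{lemma}

\begin{proof}
Evenness, non-negativity and the support are clear. Differentiating $\Lambda$ twice gives $d'(s)=2\chi(s)-\chi(s-\frac12)$ for $s\ge0$. So $d$ is strictly concave on $[0,\frac12]$ and strictly decreasing on $[\frac12,1]$, with $d(0)=d(1)=0$. Hence $d(s)/s$ is positive and strictly decreasing on $(0,1)$, and it is zero afterwards. This gives $r\le r(0)$ and \eqref{subadd}. For $0\le s\le1$ it also gives
$r(0)-r(s)=s\int_0^1d(sy)\,dy\ge s^2\int_0^1d(y)\,dy=s^2r(0)$.
\end{proof}

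\section{Mirror descent method with an arbitrary weighting scheme}\label{s:general}

In this section, we study Algorithm~\ref{alg} without any monotonicity assumption on the step sizes or the weights.

\begin{algorithm}[ht]
\caption{Mirror descent with an arbitrary weighting scheme.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^1\in Q$, step sizes $\gamma_1,\dots,\gamma_N>0$, weights $w_1,\dots,w_N\ge0$ with sum $1$.
\FOR{$k=1,\dots,N$}
\STATE $x^{k+1}=\arg\min_{x\in Q}\{\gamma_k\ip{F(x^k)}x+V_\psi(x,x^k)\}$.
\ENDFOR
\ENSURE $\widehat x=\sum_{k=1}^Nw_kx^k$.
\end{algorithmic}
\end{algorithm}

The \emph{worst-case gap} $\cE=\cE(\gamma,w)$ is the supremum of $\Gap(\widehat x)$ over all $\mathbf E$, $Q$, $\psi$, $x^1$ and monotone $F$ satisfying \eqref{norm}. Put $h_k=\min\{\gamma_k,1\}$, and define $t_1,\dots,t_{N+1}$, $f$ and $\Phi$ by \eqref{Phi}. Let $h(t)=h_k$ on $[t_k,t_{k+1})$ for $k<N$, and $h(t)=1$ outside $[0,t_N)$.

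\begin{lemma}\label{l:prof}
The following statements hold.
\begin{enumerate}
\item[(a)] $\sum_kw_ka(t_k)=\int(af+a'f')$ for every bounded Lipschitz function $a$.
\item[(b)] $2\max f\le\Phi\le1$ and $\int hf\le5\Phi$.
\item[(c)] Some admissible $b_*$ satisfies $\sum_kw_kb_*'(t_k)=\Phi$. Every admissible $b$ satisfies $\sum_kw_kb'(t_k)\le3\Phi$.
\item[(d)] $\Phi\ge\|w\|_2/\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $f''=f$ away from the points $t_k$, and $f'$ drops by $w_k$ at $t_k$. Integration by parts gives (a).

The first part of (b) holds since $f$ vanishes at infinity, $|f'|\le f$ and $\int f=1$. On $I=[t_k,t_{k+1}]$, with midpoint $c$, write $f(c+s)=f(c)\cosh s+f'(c)\sinh s$. Then
\[
\int_I|f'|\ge f(t_k)+f(t_{k+1})-2f(c)=\tanh\frac{h_k}4\int_If\ge\frac{h_k}5\int_If .
\]
Outside $[0,t_N]$ we have $|f'|=f$. This proves (b).

For (c), let $G(t)=\frac12e^{-|t|}$, $\beta=-\operatorname{sign}f'$ and $b_*=G*\beta$. Since $\|G\|_1=\|G'\|_1=1$ and $b_*''=b_*-\beta$, the function $b_*$ is admissible. Since $G'$ is odd, $\sum_kw_kb_*'(t_k)=-\int f'\beta=\Phi$. For any admissible $b$, (a) gives $\sum_kw_kb'(t_k)=\int(b''-b)f'\le3\Phi$.

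For (d), the function $\frac12f'|f'|$ vanishes at $\pm\infty$ and has derivative $f|f'|$ away from the $t_k$. Its drop at $t_k$ is the integral of $|y|$ over an interval of length $w_k$, which is at least $w_k^2/4$. Thus $\|w\|_2^2/4\le\int f|f'|\le\Phi^2/2$.
\end{proof}

We begin with the upper bound. It holds for each run separately, so it also covers step sizes and weights that are chosen adaptively.

\begin{theorem}\label{t:up}
Let $F$ be $\delta$-monotone and let \eqref{norm} hold. Then the output of Algorithm~\ref{alg} satisfies $\Gap(\widehat x)\le14\Phi+\delta$.
\end{theorem}

\begin{proof}
Fix $u\in Q$, and put $a_k=\ip{F(u)}{x^k-u}-\delta\le1$ and $V_k=V_\psi(u,x^k)\in[0,\frac12]$. The point $x^{k+1}$ is characterized by
\begin{equation}\label{opt}
\ip{\gamma_kF(x^k)+\nabla\psi(x^{k+1})-\nabla\psi(x^k)}{x-x^{k+1}}\ge0\qquad\forall x\in Q .
\end{equation}
Taking $x=x^k$ gives $\|x^{k+1}-x^k\|\le\gamma_k$. Since $Q$ has diameter at most $1$, it follows that $|a_{k+1}-a_k|\le h_k$. Taking $x=u$ gives the usual inequality (see the proof of \cite[Theorem 3.5]{A})
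\begin{equation}\label{step}
\gamma_ka_k\le V_k-V_{k+1}+\tfrac12\gamma_k^2 .
\end{equation}
Hence $h_ka_k\le V_k-V_{k+1}+\frac32h_k^2$. Indeed, this follows from \eqref{step} if $\gamma_k\le1$, and from $a_k\le1$ otherwise.

Let $a(t)$ and $V(t)$ interpolate $a_k$ and $V_k$ linearly at $t_1,\dots,t_N$, and extend them by constants. Then, almost everywhere on $\R$, we have $|a'|\le1$ and $a\le-V'+\frac52h$. By Lemma~\ref{l:prof},
\[
\sum_kw_ka_k=\int af+\int a'f'\le\int Vf'+\frac52\int hf+\Phi\le\Big(\frac12+\frac{25}2+1\Big)\Phi .
\]
It remains to take the maximum over $u$.
\end{proof}

The lower bounds rest on the next lemma, which turns an admissible function into an exact run of Algorithm~\ref{alg}.

\begin{lemma}\label{l:real}
Let $r$ be a kernel, let $b$ be admissible, and let $0<2\eps<r(0)$ and $0\le\zeta\le\min_kh_k$. Let $Q=\operatorname{conv}\{z_1,\dots,z_{N+1},u\}$, let $\psi$ be $1$-strongly convex with $V_\psi\le\frac12$ on $Q$, and put $P_k=\nabla\psi(z_k)$. Suppose that $\|g\|_*<1$ and that, for $k\le N$ and $j\le N+1$, we have $\|P_k-P_{k+1}\|_*<h_k$ and
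\begin{align}
\ip{P_k-P_{k+1}}{z_j-u}&=r(t_k-t_j)-r(t_{k+1}-t_j)+\eps\big(b(t_{k+1})-b(t_k)\big),\label{H1}\\
\ip g{z_k-u}&=\eps\big(b'(t_k)+\zeta\big).\label{H2}
\end{align}
Then there is a continuous monotone $F$ on $\mathbf E$, with $\|F\|_*\le1$, for which Algorithm~\ref{alg} started at $z_1$ generates $x^k=z_k$, and
\[
\Gap(\widehat x)\ge\eps\Big(\sum_kw_kb'(t_k)+\zeta\Big).
\]
\end{lemma}

\begin{proof}
Put $F_k=(P_k-P_{k+1})/h_k$. Let $j<k\le N$ and $\tau=t_k-t_j\ge h_j$. By \eqref{H1} and \eqref{subadd},
\begin{align*}
\ip{F_k}{z_k-z_j}&=\frac1{h_k}\int_0^{h_k}\big(d(s)-d(\tau+s)\big)\,ds>-d(\tau),\\
\ip{F_j}{z_j-z_k}&=\frac1{h_j}\int_0^{h_j}\big(d(s)+d(\tau-s)\big)\,ds>d(\tau).
\end{align*}
So $\ip{F_k-F_j}{z_k-z_j}>0$. By \eqref{H1}, \eqref{H2}, \eqref{taylor} and \eqref{growth},
\[
\ip{F_k-g}{z_k-u}\ge r(0)h_k-\eps h_k-\eps\zeta>0 .
\]
Lemma~\ref{l:ext} now gives $F$ with $F(z_k)=F_k$ for $k\le N$ and $F(u)=g$.

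For $x^k=z_k$ and $x^{k+1}=z_{k+1}$, condition \eqref{opt} reads $(\gamma_k-h_k)\ip{F_k}{x-z_{k+1}}\ge0$. This is trivial if $\gamma_k\le1$. Otherwise $h_k=1$, and it suffices to check the points that generate $Q$:
\begin{align*}
\ip{F_k}{z_j-z_{k+1}}&=r(t_k-t_j)+r(0)-r(t_{k+1}-t_j)\ge0,\\
\ip{F_k}{u-z_{k+1}}&\ge r(0)-\eps>0 .
\end{align*}
Thus $x^k=z_k$ for all $k$. Finally, $\Gap(\widehat x)\ge\ip g{\widehat x-u}$, and we apply \eqref{H2}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
For every $N$, all positive step sizes and all weights,
\[
\frac{\Phi}{100}\le\cE(\gamma,w)\le14\,\Phi .
\]
Moreover, for every $\eta\in(0,1]$, a gap of at least $\eta\Phi/100$ occurs in a Euclidean space of dimension at most $N+3$, with a $1$-strongly convex prox-function whose gradient is $(1+\eta)$-Lipschitz.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:up}, only the last assertion needs a proof. Let $b=b_*$, $\eps=\eta/100$, $\kappa=1+\eta/2$ and $r=\frac\kappa4\Lambda*\Lambda$. Then $r(0)\ge\frac1{48}>2\eps$. Let $\mathbf E=\operatorname{span}\{\Lambda_{t_1},\dots,\Lambda_{t_{N+1}}\}\times\R^2$, with the Hilbert norm of $L^2(\R)\times\R^2$. Put $y_k=2\eps b'(t_k)$ and
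\begin{gather*}
z_k=\big(\tfrac12\Lambda_{t_k},\,y_k,\,0\big),\qquad P_k=\big(\tfrac\kappa2\Lambda_{t_k},\,0,\,2\eps b(t_k)\big),\\
u=(0,0,\tfrac12),\qquad g=(0,\tfrac12,0).
\end{gather*}
Then \eqref{H1} and \eqref{H2} hold with $\zeta=0$, and $\|P_k-P_{k+1}\|^2\le(\frac9{16}+4\eps^2)h_k^2<h_k^2$.

It remains to find $\psi$ with $\nabla\psi(z_k)=P_k$. Put
\[
G_k=P_k-\kappa z_k=\big(0,-\kappa y_k,2\eps b(t_k)\big),\qquad\varphi_k=-\tfrac\kappa2y_k^2 .
\]
Then $\varphi_i-\varphi_j=\frac12\ip{G_i+G_j}{z_i-z_j}$. Let $\tau=\min\{|t_i-t_j|,1\}$. Admissibility gives $\|G_i-G_j\|\le4\eps\tau\sqrt{\kappa^2+1}\le8\eps\tau$. Inequality \eqref{growth} for the kernel $\frac14\Lambda*\Lambda$ gives $\|z_i-z_j\|^2\ge\tau^2/24$. Therefore
\[
\|G_i-G_j\|\le40\eps\|z_i-z_j\|\le\tfrac\eta2\|z_i-z_j\| ,
\]
and Lemma~\ref{l:wells} applies with $M=\eta/2$. The function $\psi=\frac\kappa2\|\cdot\|^2+\varphi$ is $1$-strongly convex, has $(1+\eta)$-Lipschitz gradient, and satisfies $\nabla\psi(z_k)=P_k$. All squared distances between the points $z_k,u$ are less than $\frac12$, so $V_\psi\le\frac12$ on their convex hull. Lemma~\ref{l:real} gives $\Gap(\widehat x)\ge\eps\Phi$.
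\end{proof}

Our first consequence shows what given weights can achieve when the step sizes are free.

\begin{corollary}\label{c:l2}
For all weights $w$, we have $\frac1{150}\|w\|_2\le\inf_\gamma\cE(\gamma,w)\le\|w\|_2$.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{t:main} and Lemma~\ref{l:prof}(d). The upper bound is classical. If all $w_k>0$, take $\gamma_k=w_k/\|w\|_2$ and sum \eqref{step}. The general case follows because $|\cE(\gamma,w)-\cE(\gamma,w')|\le\|w-w'\|_1$.
\end{proof}

\begin{remark}
Thus an average of $n$ iterates, with indices and weights fixed in advance, has worst-case gap at least $1/(150\sqrt n)$, however long the method runs and whatever its step sizes are. An exponential moving average, with $w_k$ proportional to $q^{N-k}$ and $0<q<1$, has $\cE\gtrsim\sqrt{1-q}$.
\end{remark}

Next, we evaluate $\cE$ for monotone schemes. These include the weights $\gamma_k^{-m}$ of \cite{A} with any non-increasing step sizes, provided that $m\ge0$, or that $m\ge-1$ and $\gamma_1\le1$. Denote the weight of the final time window by
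\[
W=\sum_{k:\ t_k\ge t_N-1/4}w_k .
\]

\begin{corollary}\label{c:mono}
If $h_k$ is non-increasing and $w_k/h_k$ is non-decreasing, then $\cE\asymp W+\sum_kw_kh_k$.
\end{corollary}

\begin{proof}
By Lemma~\ref{l:prof}(b), $\Phi\ge2f(t_N)\ge e^{-1/4}W$. Since $h(t)\ge h_k$ for $t<t_k$, we also have $5\Phi\ge\int hf\ge\frac12\sum_kw_kh_k$.

For the converse, let $T=t_{N+1}$ and $T'=T-\frac18$. Let $p=w_k/h_k$ on $[t_k,t_{k+1})$ and $p=0$ on $(-\infty,0)$. By \eqref{taylor} and the second mean value theorem,
\[
\Phi-\sum_kw_kh_k\le\int_{-\infty}^Tb_*'\,p\le2p(T')+\int_{T'}^Tp\le17\int_{T'}^Tp .
\]
If $[t_k,t_{k+1})$ meets $(T',T)$, then $h_k\ge\frac18$ or $t_k\ge t_N-\frac14$. So the last integral is at most $W+8\sum_kw_kh_k$.
\end{proof}

\begin{remark}
In our units, \cite[Theorem 3.5]{A} gives for the weights $\gamma_k^{-m}$
\begin{equation}\label{source}
\cE\le\frac{w_N}{2\gamma_N}+\frac12\sum_kw_k\gamma_k .
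\end{equation}
Corollary~\ref{c:mono} replaces the first term by $W$, which can be much smaller. For $\gamma_k=(N+1-k)N^{-3/2}$ and $m=0$, the right side of \eqref{source} exceeds $\sqrt N/2$, while the true order is $N^{-1/4}$. For $\gamma_k=1/\sqrt k$ and $m=-1$, the true order is $\log(N+1)/\sqrt N$, so the logarithm in \cite[Corollary 3.6]{A} cannot be removed.
\end{remark}

\section{Mirror descent method with a separable prox-function}\label{s:sep}

The prox-function in Theorem~\ref{t:main} depends on the scheme. In this section, we show that the condition $\Phi\to0$ is necessary for standard prox-functions too.

Let $\theta\in C^3(J)$, where $J$ is an open interval, and let $\theta''\ge1$. For a positive probability vector $\pi\in\R^n$, take
\[
\psi(x)=\sum_i\pi_i\theta(x_i),\qquad\|x\|=\sum_i\pi_i|x_i|,\qquad\ip yx=\sum_i\pi_iy_ix_i .
\]
With this pairing, the dual norm is the maximum norm, $\nabla\psi(x)=(\theta'(x_i))_i$, and $\psi$ is $1$-strongly convex on $J^n$. Let $\cE_\theta$ be the worst-case gap over the problems of this form that satisfy \eqref{norm}, with $n$, $\pi$ and $Q\subset J^n$ arbitrary.

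\begin{theorem}\label{t:sep}
If $\theta$ is not a quadratic polynomial, then there is $c_\theta>0$ such that, for every $N$, all positive step sizes and all weights,
\[
c_\theta\Phi^2\le\cE_\theta\le14\,\Phi .
\]
In particular, along any sequence of schemes, $\cE_\theta\to0$ if and only if $\Phi\to0$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{t:up}. For the lower bound, we construct the data of Lemma~\ref{l:real} as bounded random variables, with $\ip yx=\EE[yx]$, and then pass to a finite probability space.

\emph{Step 1: two convolution operators.} Choose $x_0\in J$ with $\theta'''(x_0)\ne0$. Near $0$, let $Y(v)=\theta'(x_0+v)-\theta'(x_0)$ and $X=Y^{-1}$. Both functions are $C^2$ and strictly increasing, vanish at $0$, and have a nonzero second derivative there. For $H\in\{X,Y\}$, let $H_e,H_o$ be its even and odd parts, and put $\mu_H(s)=H_e(a\Lambda(s))$. Here $a>0$ is a small constant that depends only on $\theta$.

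We claim that every bounded $v$ with Lipschitz derivative can be written as
\begin{equation}\label{deconv}
v=\mu_H*\alpha,\qquad\|\alpha\|_\infty\le C_\theta(\|v\|_\infty+\|v''\|_\infty).
\end{equation}
Since $H_e'(0)=0$, we have $\mu_H''=q-c\,\delta_0$ as distributions. Here $\delta_0$ is the Dirac mass, $q=a^2H_e''(a\Lambda)\mathbf 1_{(-1/2,1/2)}$, and $c=\int q$. For small $a$, the functions $q$ and $\mu_H$ have one strict sign on $(-\frac12,\frac12)$. Thus $c\ne0$, $\widehat\mu_H(0)\ne0$, and
\[
\omega^2\widehat\mu_H(\omega)=\int(1-\cos\omega s)\,q(s)\,ds\ne0\qquad(\omega\ne0).
\]
So $\mu_H-\mu_H''$ is the sum of $c\,\delta_0$ and an integrable function, and its Fourier transform $(1+\omega^2)\widehat\mu_H$ has no zeros. By Wiener's lemma \cite{Katz}, such a measure has a convolution inverse $\nu$ that is a finite measure. Then $\alpha=\nu*(v-v'')$ satisfies \eqref{deconv}.

Let $b(t)$ be the mean of $b_*$ over $[t-\Phi/2,t+\Phi/2]$. It is admissible, $|b'''|\le4/\Phi$, and $|b'-b_*'|\le\Phi/2$. Hence $\sum_kw_kb'(t_k)\ge\Phi/2$. Put $\eps=2c_\theta\Phi$. If $c_\theta$ is small, \eqref{deconv} gives measurable $\alpha,\beta:\R\to[-1,1]$ with
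\begin{equation}\label{ab}
\tfrac18\,\mu_X*\alpha=\eps b',\qquad\tfrac a4\,\mu_Y*\beta=\eps b .
\end{equation}

\emph{Step 2: a random train of tents.} Let $U$ be uniform on $[0,1)$, and let $S$ be an independent fair sign. Given $U$ and $S$, let $\xi_j\in\{-1,0,1\}$, $j\in\mathbb Z$, be independent and symmetric, with $\xi_j\ne0$ having probability $\frac12(1+S\alpha(U+j))$. Put
\[
y^\alpha(t)=a\sum_j\xi_j\Lambda(t-U-j).
\]
The tents do not overlap, so $y^\alpha$ is $a$-Lipschitz and $|y^\alpha|\le a/2$. We average over the $\xi_j$, then over $S$, and then over $U$. This gives $\EE\,y^\alpha(t)=0$ and, for $H\in\{X,Y\}$,
\begin{equation}\label{mom}
\begin{gathered}
\EE\,H(y^\alpha(t))=\tfrac12\textstyle\int\mu_H,\qquad\EE[S\,H(y^\alpha(t))]=\tfrac12(\mu_H*\alpha)(t),\\
\EE[y^\alpha(t)H(y^\alpha(s))]=\tfrac a2\big(\Lambda*H_o(a\Lambda)\big)(t-s).
\end{gathered}
\end{equation}
In the last formula, the terms from two different tents vanish because the $\xi_j$ are conditionally independent with mean zero. Note that only the formula containing $S$ depends on $\alpha$. Define $y^\beta$ in the same way.

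\emph{Step 3: the trajectory.} Let $A$ be an independent event of probability $\frac12$. Put
\[
z(t)=\begin{cases}x_0+X(y^\alpha(t))&\text{on }A,\\x_0+y^\beta(t)&\text{on }A^c,\end{cases}
\qquad P(t)=\theta'(z(t)).
\]
Then $P(t)-\theta'(x_0)$ equals $y^\alpha(t)$ on $A$ and $Y(y^\beta(t))$ on $A^c$. By \eqref{mom}, the means $\bar z=\EE z(t)$ and $\EE P(t)$ do not depend on $t$, and
\[
\EE[P(t)z(s)]=\mathrm{const}+r(t-s),\qquad r=\tfrac a4\,\Lambda*\big(X_o(a\Lambda)+Y_o(a\Lambda)\big).
\]
Since $X_o$ and $Y_o$ are strictly increasing, $r$ is a kernel. It depends only on $\theta$, so we may assume that $2\eps\le4c_\theta<r(0)$. Put $u=\bar z+aS\mathbf 1_{A^c}$ and $g=\frac12S\mathbf 1_A$. By \eqref{ab} and \eqref{mom},
\[
\EE[P(t)u]=\mathrm{const}+\eps b(t),\qquad\EE[g\,(z(t)-u)]=\eps b'(t).
\]
Thus $z_k=z(t_k)$ and $P_k=P(t_k)$ satisfy \eqref{H1} and \eqref{H2} with $\zeta=0$. All values of $z_k$ and $u$ lie within a constant multiple of $a$ from $x_0$. For small $a$, we therefore have $V_\psi\le\frac12$ on their convex hull, and also $|P_k-P_{k+1}|\le h_k/2$ pointwise.

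\emph{Step 4: finite dimension.} Conditions \eqref{H1} and \eqref{H2} involve finitely many expectations of continuous functions of the bounded random vector $(z_1,\dots,z_{N+1},u,g)$. By Carath\'eodory's theorem, some law $\pi$ on finitely many points of its support has the same expectations. The pointwise bounds are preserved. Lemma~\ref{l:real} now gives $\Gap(\widehat x)\ge\eps\Phi/2=c_\theta\Phi^2$.
\end{proof}

\begin{remark}[Multiplicative weights]\label{r:mw}
Take $\theta(x)=x\log x$ on $(0,1)$, and suppose that all $\gamma_k\le1$. The points $z_k$ and $u$ have the same mean $\bar z<1$, so the change of variables $p_i=\pi_ix_i/\bar z$ puts them in the standard simplex. As a function of $p$, the operator $F$ is monotone for the standard pairing on the whole simplex, and $\|F\|_\infty\le1$. The iterates satisfy $p^{k+1}_i=p^k_i\exp(-\gamma_kF_i(p^k))$. Hence the bound $\Gap\ge c_\theta\Phi^2$ holds for the usual multiplicative weights method.
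\end{remark}

\section{Mirror descent method with the Euclidean prox-function}\label{s:euc}

Let $\cE_2$ be the worst-case gap when the norm is Euclidean and $\psi=\frac12\|\cdot\|^2$, so that Algorithm~\ref{alg} is the projection method. We first show that weight placed near the end of the run is costly in this case too.

\begin{theorem}\label{t:end}
For all positive step sizes and all weights, $\cE_2\ge\frac1{100}\big(\frac1{32}W+\min_kh_k\big)$.
\end{theorem}

\begin{proof}
Let $\eps=\frac1{100}$, $\zeta=\min_kh_k$, $T=t_N+\frac12$, $r=\frac14\Lambda*\Lambda$ and $b(t)=(\Lambda*\Lambda)(t-T)$. The function $b$ is admissible. In a finite-dimensional subspace of $L^2(\R)\times\R$, take
\[
z_k=P_k=(\tfrac12\Lambda_{t_k},0),\qquad u=(2\eps\Lambda_T,\tfrac12),\qquad g=(2\eps\Lambda_T',-2\eps\zeta).
\]
We have $\ip{\Lambda_T}{\Lambda_t}=b(t)$, $\ip{\Lambda_T'}{\Lambda_t}=b'(t)$ and $\ip{\Lambda_T'}{\Lambda_T}=0$. So \eqref{H1} and \eqref{H2} hold, and the other hypotheses of Lemma~\ref{l:real} are immediate. For $t\le t_N$ we have $b'(t)=\frac12\max\{1-T+t,0\}^2$. This is non-negative, and it is at least $\frac1{32}$ when $t\ge t_N-\frac14$.
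\end{proof}

This determines the effect of $m$ in \cite{A}. In our units, the step size rule of that paper is $\gamma_k=\lambda/\sqrt k$, where $\lambda^{-2}$ is the original value of $R$.

\begin{corollary}\label{c:m}
Let $\gamma_k=\lambda/\sqrt k$, and let $w_k$ be proportional to $\gamma_k^{-m}$. Then, uniformly in $\lambda>0$, $m\ge0$ and $N\ge1$,
\[
\cE_2\asymp\cE\asymp\min\Big\{1,\ \frac1{\sqrt N}\Big(\frac{m+2}\lambda+\lambda\Big)\Big\}.
\]
\end{corollary}

\begin{proof}
We have $w_N\le(m+2)/(2N)$. Since the weights do not decrease, $\sum_kw_k\gamma_k\le\frac1N\sum_k\gamma_k\le2\lambda/\sqrt N$. The upper bound follows from \eqref{source}.

Let $\ell=\min\{N/2,\sqrt N/(6\lambda)\}$. If $k\ge N-\ell$, then $t_N-t_k\le\ell\lambda\sqrt{2/N}<\frac14$. Let $n\le N-\ell$ be the number of the other indices. Their total weight is at most $n/N$. For $m>0$ it is also at most $(n/N)^{m/2}$, since $w_k\le(n/N)^{m/2}w_{k+N-n}$ for $k\le n$. Hence
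\[
W\ge1-\Big(1-\frac\ell N\Big)^{(m+2)/4}\gtrsim\min\Big\{1,\frac{m+2}{\lambda\sqrt N}\Big\}.
\]
Since $\min_kh_k=\min\{1,\lambda/\sqrt N\}$, Theorem~\ref{t:end} gives the lower bound.
\end{proof}

So the worst-case gap grows like $m$ for fixed $\lambda$, and like $\sqrt m$ for the best $\lambda$, until it reaches a constant. This does not conflict with the experiments in \cite{A}, whose operators are strongly monotone.

For irregular weights, $\cE_2$ can be far smaller than $\cE$. The relevant quantity is
\[
\rho=\big\|\widehat{f'}\big\|_\infty=\sup_{\omega>0}\frac{\omega}{1+\omega^2}\,|\widehat w(\omega)|\le\Phi,
\qquad\text{where }\ \widehat w(\omega)=\sum_kw_ke^{i\omega t_k}.
\]

\begin{theorem}\label{t:euc}
Let $\gamma_k=h=1/\sqrt N$ and $w_k\le K/N$ for all $k$. Then
\[
\rho\lesssim\cE_2\lesssim(K^2\rho)^{1/4}.
\]
In particular, for bounded $K$, $\cE_2\to0$ if and only if $\rho\to0$.
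\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $0<\omega\le\pi/(4h)$ and $\nu=\tan(\omega h)/h\in[\omega,2\omega]$. Let $Q\subset\mathbb C$ be the disc of radius $a=1/(2+2\omega)$ about $0$, let $F(x)=-i\nu x$, and let $x^1=a$. Then \eqref{norm} holds and $x^k=ae^{i\omega t_k}$. Thus
\[
\Gap(\widehat x)=\nu a^2|\widehat w(\omega)|\ge\frac{\omega|\widehat w(\omega)|}{8(1+\omega^2)} .
\]
For larger $\omega$, we have $\omega/(1+\omega^2)\le2h\le200\,\cE_2$ by Theorem~\ref{t:end}.

\emph{Upper bound.} Note that $K\ge1$, and that $\omega=2\pi/h$ gives $\rho\ge h/7$. Since $\cE_2\le1$, we may assume that $K^2\rho\le1$ and $N\ge49$. Put $B=(K^2\rho)^{-1/4}\ge1$ and $M=\lceil K^2B^2\rceil$. Then $K^2B^2\le1/\rho\le N$, so $M\le N$ and $B\le1/h$.

Continue the method up to $x^{2N}$. Let $n_1=\lceil1/(Bh)\rceil$ and $n_2=\lceil B/h\rceil\le N$. For $j=1,2$, let $w^{(j)}$ be the convolution of $w$ with the uniform distribution on $\{0,\dots,n_j-1\}$, and let $\widehat x^{(j)}=\sum_kw^{(j)}_kx^k$. Then $\|\widehat x-\widehat x^{(1)}\|\le(n_1-1)h\le1/B$. By \eqref{taylor}, every admissible $b$ satisfies
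\[
\frac1{n_2}\sum_{l=0}^{n_2-1}b'(t+lh)\le\frac2{n_2h}+h\le\frac3B .
\]
So Lemma~\ref{l:prof}(c) and Theorem~\ref{t:up} give $\Gap(\widehat x^{(2)})\le42/B$. It remains to prove that $\|\sum_kp_kx^k\|\lesssim1/B$, where $p=w^{(1)}-w^{(2)}$.

The sequence $p$ is supported in $\{1,\dots,2N\}$, has sum $0$, and satisfies $|p_k|\le K/N$. For $0<|\omega|\le\pi/h$, the multipliers $A_j=n_j^{-1}\sum_{l<n_j}e^{i\omega lh}$ satisfy $|A_j-1|\le B|\omega|/2$ and $|A_j|\le\pi B/|\omega|$. Since $\widehat p=(A_1-A_2)\widehat w$ has period $2\pi/h$, we get
\begin{equation}\label{phat}
\|\widehat p\|_\infty\le4\pi B\rho .
\end{equation}

We now use the Euclidean structure, in an argument of van der Corput type. Put $\Delta_{k,l}=\|x^{k+l}-x^k\|^2\in[0,1]$. The projection is nonexpansive and $F$ is monotone, so $\Delta_{k+1,l}\le\Delta_{k,l}+4h^2$. For fixed $l$, the increases of $\Delta_{k,l}$ over $k\le2N-l$ sum to at most $8$, and hence its total variation is at most $17$. From $\sum_kp_k=0$ and summation by parts,
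\[
\Big\|\sum_kp_kx^k\Big\|^2=-\sum_{l=1}^{2N-1}\sum_kp_kp_{k+l}\Delta_{k,l}
\le18\sum_{l=1}^{2N-1}\max_n\Big|\sum_{k\le n}p_kp_{k+l}\Big| .
\]
Split $\{1,\dots,2N\}$ into intervals $I_1,\dots,I_M$ of length at most $3N/M$, and put $C_j(l)=\sum_{k\in I_j}p_kp_{k+l}$. The maximum above is at most $\sum_j|C_j(l)|+3K^2/(NM)$. By Parseval's identity, $\sum_lC_j(l)^2\le\|\widehat p\|_\infty^2\sum_{k\in I_j}p_k^2$. So the Cauchy--Schwarz inequality gives
\[
\sum_{j=1}^M\sum_{l=1}^{2N-1}|C_j(l)|\le\sqrt{2NM}\,\|\widehat p\|_\infty\|p\|_2\le2K\sqrt M\,\|\widehat p\|_\infty .
\]
Together with \eqref{phat}, this yields
\[
\Big\|\sum_kp_kx^k\Big\|^2\lesssim K\sqrt M\,B\rho+\frac{K^2}M\lesssim K^2B^2\rho+\frac1{B^2}=\frac2{B^2}.\qedhere
\]
\end{proof}

The conditions $\rho\to0$ and $\Phi\to0$ are different, as the following scheme shows.

\begin{example}
Let $N=n^2$, where $n\ge8$ is a power of $2$, and let $\gamma_k=1/n$. Let $e_j=\pm1$ be the Rudin--Shapiro signs, so that $e_j=-1$ exactly when the binary expansion of $j$ has an odd number of pairs of adjacent ones. They satisfy $e_{4i+3}=-e_{4i+2}$, and $|\sum_{j<n}e_jz^j|\le\sqrt{2n}$ for $|z|=1$ \cite{Rud}. Cut the run into $n$ blocks of $n$ iterates, and average over the blocks with $e_j=1$. That is,
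\[
w_k=\frac{1+e_j}Z\quad\text{if }t_k\in[j,j+1),\qquad Z=n\sum_{j=0}^{n-1}(1+e_j)\in\Big[\frac N2,\frac{3N}2\Big].
\]
For $0<\omega\le\pi n$ we have $Z|\widehat w(\omega)|\le\pi n/\omega+n\sqrt{2n}$. Larger $\omega$ contribute at most $1/n$ to $\rho$. So $\rho\lesssim N^{-1/4}$, and Theorem~\ref{t:euc} with $K=4$ gives
\[
\cE_2\lesssim N^{-1/16}.
\]
On the other hand, let $b(0)=0$ and $b'=\sum e_j\Lambda_{j+1/2}$, where the sum runs over $0\le j<n$ with $j\equiv2,3\pmod4$. The tents cancel in pairs, so $|b|\le\frac14$ and $b$ is admissible. The values of one tent at the points $t_k$ sum to $n/4$. Hence $\sum_kw_kb'(t_k)=N/(8Z)\ge\frac1{12}$, and $\Phi\ge\frac1{36}$ by Lemma~\ref{l:prof}(c).

Thus, for the projection method, the gap of this average tends to zero uniformly over all monotone problems satisfying \eqref{norm}. For multiplicative weights, its worst-case gap stays above a positive constant, by Remark~\ref{r:mw}. By Theorem~\ref{t:main}, the same is true over prox-functions with condition number $1+\eta$, for any fixed $\eta>0$.
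\end{example}

\section{Conclusion}\label{s:concl}

We determined, up to absolute constants, the worst-case gap of mirror descent on bounded monotone VIs for arbitrary step sizes and output weights. This gave the best accuracy available to each weight vector and the exact order for the schemes of \cite{A} covered by Corollary~\ref{c:mono}. The convergence criterion is the same for every smooth non-quadratic separable prox-function, and it is strictly weaker for the Euclidean one.

The lower bounds concern schemes fixed in advance, and apart from the planar rotations they use a dimension that grows with $N$. We do not claim that the exponents $2$ and $1/4$ in Theorems~\ref{t:sep} and~\ref{t:euc} are sharp. Their best values, a Euclidean criterion for arbitrary step sizes and unbounded $K$, and the worst case in a fixed dimension remain open.

\end{document}
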